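# Cell Monotonicity and Iteration Bounds in Steepest Ascent Algorithms for Polyhedral L-concave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Murota, and Shioura (2015) proved a monotonicity theorem for the steepest ascent algorithm for polyhedral L-concave functions and deduced that the algorithm terminates. For a function in $n$ variables with $N$ affine pieces that has a maximizer, their argument gives at most $n2^nN$ iterations. We strengthen their theorem by a new monotonicity property. For a finite-valued function, it says that every update reaches a linearity cell containing no earlier iterate. The algorithm then stops within $N$ iterations, and this is best possible for all $n\ge2$ and $N\ge1$. If the effective domain is given by difference constraints whose graph has matching number $\nu\ge1$, the number of iterations is at most $(en/\nu)^{2\nu}N$, and we show that the exponent of $n$ must grow linearly with $\nu$. These results hold for the original minimal tie-breaking rule and, more generally, when ties are broken by any fixed weight vector with no vanishing nonempty subset sum. We also give bounds for integral functions and for polyhedral L$^\natural$-concave functions.

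## 1 Introduction

The dual algorithms of Hassin [4] for minimum cost flows and of Chung and Tcha [2] for minimum cost submodular flows follow a common scheme. They raise the set of dual variables that gives the largest rate of increase, and continue until this rate changes. Both dual objective functions are polyhedral L-concave in the sense of Murota and Shioura [9]. Fujishige, Murota, and Shioura [3] analyzed the scheme for all polyhedral L-concave functions, with ties broken in favor of the minimal set. Their main theorem implies that the algorithm moves to a nearest maximizer along a shortest path. It also shows that the slope never increases, and that the raised set grows while the slope stays constant. For a function in $n$ variables with $N$ affine pieces, counting the possible slopes then gives at most $n2^nN$ iterations.

The other bounds known to us depend on the magnitude of the data. On the integer lattice, the number of unit steps is governed by the distance to the optimal set (Kolmogorov and Shioura [7], Murota and Shioura [10]). Hirai [5] extended this to graph structures. For long steps and integer-valued functions, slope counting gives a bound of order $n$ times the initial slope (Shioura [12]). Long steps have since been applied to product-mix auctions [1] and to M-convex functions [11].

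In this paper, we count the regions visited by the algorithm instead of its slopes. First, for a finite-valued function, we show that every update reaches a cell of linearity that contains no earlier iterate. The bound $n2^nN$ thus drops to $N$, which is attained for all $n\ge2$ and $N\ge1$. Second, for an arbitrary effective domain, the same property holds for a certain family of faces of the cells. This gives at most $(en/\nu)^{2\nu}N$ iterations, where $\nu\ge1$ is the matching number of the graph of difference constraints describing the domain. In particular, $(n^2+n+1)N$ iterations suffice for a polyhedral L$^\natural$-concave function on a box. Third, the minimal rule can be replaced by the minimization of any fixed weight with no vanishing nonempty subset sum. Some condition on ties is needed, since arbitrary choices can prevent termination [3, Section 6]. Fourth, for integral functions and arbitrary real initial vectors, we obtain a bound in terms of the distance to the optimal set, with the best possible leading coefficient.

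The dependence on the domain cannot be removed. For every fixed even $\nu\ge4$, we construct instances with matching number at most $\nu$ that require $\Omega(n^{\nu/2-1}N)$ iterations. The exponent is therefore determined up to a constant factor, although not exactly. We also note that $N$ can be exponential in the size of a network, so our results do not make Hassin's algorithm polynomial.

Section 2 collects the facts on L-concave functions that we use, and Section 3 recalls the theorem of [3]. Section 4 contains our main theorem, its consequences, and its proof. Polyhedral L$^\natural$-concave functions are treated in Section 5, and lower bounds in Section 6.

## 2 Preliminaries on L-concave Functions

Let $V$ be a set of $n\ge2$ elements. We write $\chi_Z$ for the characteristic vector of $Z\subseteq V$, and put $\mathbf 1=\chi_V$ and $p(Z)=\sum_{v\in Z}p(v)$. The componentwise minimum and maximum are denoted by $\wedge$ and $\vee$. A *level set* of $d\in\mathbb R^V$ is a set $\{v\in V\mid d(v)\ge\theta\}$ with $\theta\in\mathbb R$.

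Let $g:\mathbb R^V\to\mathbb R\cup\{-\infty\}$ be a polyhedral concave function with nonempty effective domain $\operatorname{dom}g=\{p\mid g(p)>-\infty\}$. It is *polyhedral L-concave* [9] if, for some constant $\gamma$ and for all $p,q\in\operatorname{dom}g$ and $\lambda\in\mathbb R$,

(LF1) $\ g(p)+g(q)\le g(p\wedge q)+g(p\vee q)$,

(LF2) $\ g(p+\lambda\mathbf 1)=g(p)+\lambda\gamma$.

We always assume that $g$ has a maximizer, so that $\gamma=0$. A sum of univariate polyhedral concave functions of differences $p(u)-p(v)$ is polyhedral L-concave whenever its domain is nonempty [9, Example 2.4].

**Proposition 2.1** ([9]; see also [8]). *A nonempty polyhedron in $\mathbb R^V$ that is closed under $\wedge$, $\vee$, and the addition of real multiples of $\mathbf 1$ is the solution set of a system of inequalities $p(u)-p(v)\le\mu(u,v)$. If the polyhedron is integral, the right-hand sides can be taken to be integers.*

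Hence $g$ has a representation

$$
\begin{aligned}
\operatorname{dom}g&=\{p\mid p(u)-p(v)\le\mu(u,v)\ \ ((u,v)\in E)\},\\
g(p)&=\min_{1\le i\le N}\{a_i^{\mathrm T}p+b_i\}\qquad(p\in\operatorname{dom}g),
\end{aligned}\tag{2.1}
$$

where $(V,E)$ is a directed graph without loops. We fix any such representation, and denote by $\nu$ the largest number of pairwise vertex-disjoint edges in $E$. If $g$ is finite-valued, then $E=\emptyset$ and $\nu=0$. An edge is *tight* at $p$ if its inequality holds with equality.

The *cells* of $g$ are the polyhedra

$$
C_i=\{p\in\operatorname{dom}g\mid g(p)=a_i^{\mathrm T}p+b_i\}\qquad(i=1,\dots,N).
$$

A nonempty cell $C_i$ is the set of maximizers of $g(p)-a_i^{\mathrm T}p$. By (LF1) and (LF2), it is closed under $\wedge$, $\vee$, and the addition of multiples of $\mathbf 1$. For $p\in C_i$, consider the convex cone

$$
K_i(p)=\{d\mid p+\varepsilon d\in C_i\text{ for some }\varepsilon>0\}.
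$$

We denote by $g'(p;d)$ the directional derivative of $g$, which is $-\infty$ for infeasible directions. It equals $a_i^{\mathrm T}d$ when $d\in K_i(p)$.

**Lemma 2.2.** *Let $p\in\operatorname{dom}g$ and $d\in\mathbb R^V$.*

(i) *If $p+\varepsilon d\in\operatorname{dom}g$ for some $\varepsilon>0$, then $p\in C_i$ and $d\in K_i(p)$ for some $i$.*

(ii) *Let $p\in C_i$, and let $Z$ be a level set of $d$. If $d\in K_i(p)$, then $\chi_Z\in K_i(p)$. If $-d\in K_i(p)$, then $-\chi_Z\in K_i(p)$.*

(iii) *If $d=\sum_j\theta_j\chi_{Z_j}$ with $\theta_j>0$ and $Z_1\subseteq Z_2\subseteq\cdots$, and $p+d\in\operatorname{dom}g$, then*

$$
g(p+d)-g(p)\le\sum_j\theta_j\,g'(p;\chi_{Z_j}).
$$

*Proof.* (i) One of the finitely many cells contains $p+\varepsilon d$ for arbitrarily small $\varepsilon>0$. This cell is closed, so it contains $p$.

(ii) The cone $K_i(p)$ contains $\pm\mathbf 1$ and is closed under $\wedge$ and $\vee$. For $Z=\{v\mid d(v)\ge\theta\}$ and small $\delta>0$, we have

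$$
\delta\chi_Z=\bigl((d-(\theta-\delta)\mathbf 1)\vee\mathbf 0\bigr)\wedge\delta\mathbf 1 .
$$

This proves the first claim. The second follows because $V\setminus Z$ is a level set of $-d$ and $-\chi_Z=\chi_{V\setminus Z}-\mathbf 1$.

(iii) Take $i$ as in (i). Each $Z_j$ is a level set of $d$, so $g'(p;\chi_{Z_j})=a_i^{\mathrm T}\chi_{Z_j}$ by (ii). The claim follows from $g(p+d)-g(p)\le a_i^{\mathrm T}d$. □

A set $X\subseteq V$ that maximizes $g'(p;\chi_X)$ is called a *steepest ascent direction* at $p$. These sets are closed under union and intersection [3, Proposition 4.1]. The vector $p$ maximizes $g$ if and only if $g'(p;\chi_X)\le0$ for all $X\subseteq V$ [9, Theorem 4.29]. When $g'(p;d)$ is finite, we put

$$
\bar c(p;d)=\sup\{\lambda\ge0\mid g(p+\lambda d)=g(p)+\lambda g'(p;d)\}.
$$

This value is positive, and it is finite if $g'(p;d)>0$.

## 3 Fujishige, Murota, and Shioura's Theorem

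The algorithm of [3] starts from $p_1=p^\circ\in\operatorname{dom}g$. In iteration $k$, it finds the minimal steepest ascent direction $X_k$ at $p_k$ and its slope $\sigma_k=g'(p_k;\chi_{X_k})$. It stops if $\sigma_k\le0$. Otherwise it moves to $p_{k+1}=p_k+\lambda_k\chi_{X_k}$, where $\lambda_k=\bar c(p_k;\chi_{X_k})$.

Given a maximizer $\hat p$, put $d_k=\hat p-p_k$ and

$$
\begin{aligned}
A_k&=\arg\max_{v\in V}d_k(v),& B_k&=\{v\in V\mid d_k(v)=0\},\\
\alpha_k&=\min_{v\in X_k}d_k(v),& \beta_k&=\max_{v\in V}d_k(v)-\max_{v\in V\setminus X_k}d_k(v).
\end{aligned}
$$

**Theorem 3.1** ([3, Theorem 4.6]). *Let $\hat p$ be the smallest maximizer of $g$ with $\hat p\ge p^\circ$. In every iteration $k$ in which the algorithm does not stop,*

$$
p_k\le\hat p,\qquad\lambda_k\le\min\{\alpha_k,\beta_k\},\qquad A_k\subseteq X_k\subseteq V\setminus B_k,\tag{3.1}
$$

$$
A_k\subseteq A_{k+1},\ \text{ and the inclusion is strict if and only if }\lambda_k=\beta_k,\tag{3.2}
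$$

$$
B_k\subseteq B_{k+1},\ \text{ and the inclusion is strict if and only if }\lambda_k=\alpha_k,\tag{3.3}
$$

$$
\sigma_k\ge\sigma_{k+1},\ \text{ and equality implies }X_k\subsetneq X_{k+1}.\tag{3.4}
$$

Each slope has the form $a_i^{\mathrm T}\chi_X$, and by (3.4) each value occurs at most $n$ times. This is the termination proof of [3], and it gives the bound $n2^nN$. The number of possible slopes can indeed be exponential in $N$, even for finite-valued functions (Example 6.2).

## 4 Steepest Ascent Algorithm with Weighted Tie-Breaking

### 4.1 Algorithm

Call $w\in\mathbb R^V$ *admissible* if $w(Z)\ne0$ for every nonempty $Z\subseteq V$. We fix an admissible vector $w$.

**Steepest Ascent Algorithm with Weight $w$**

**Step 0:** Choose $p^\circ\in\operatorname{dom}g$. Put $p_1:=p^\circ$ and $k:=1$.

**Step 1:** Among the steepest ascent directions at $p_k$, take $X_k$ with the least weight $w(X_k)$. Put $\sigma_k:=g'(p_k;\chi_{X_k})$.

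**Step 2:** If $\sigma_k\le0$, return the maximizer $p_k$.

**Step 3:** Put $\lambda_k:=\bar c(p_k;\chi_{X_k})$ and $p_{k+1}:=p_k+\lambda_k\chi_{X_k}$. Increase $k$ by one and go to Step 1. □

The choice $w=\mathbf 1$ gives the algorithm of Section 3, and $w=-\mathbf 1$ selects the maximal steepest ascent direction. The weights $\pm1,\pm2,\pm4,\dots$, with arbitrary signs, give lexicographic rules. Almost every vector $w$ is admissible.

### 4.2 Monotonicity Properties

Put $\Lambda_k=\lambda_1+\dots+\lambda_k$, with $\Lambda_0=0$. The trajectory of the algorithm is

$$
\pi(\tau)=p_k+(\tau-\Lambda_{k-1})\chi_{X_k}\qquad(\Lambda_{k-1}\le\tau\le\Lambda_k).
$$

The point $\pi(\tau)$ lies in the box $Q(\tau)=\{p\mid p^\circ\le p\le p^\circ+\tau\mathbf 1\}$.

Let $\mathcal F$ be the family of all sets

$$
F(i,S,T)=C_i\cap\arg\max\{p(S)-p(T)\mid p\in\operatorname{dom}g\},
$$

where $1\le i\le N$ and $S,T\subseteq V$ are disjoint with $|S|=|T|\le\nu$. For finite-valued $g$, this is just the family of cells. Let $\mathcal F_k$ consist of the members of $\mathcal F$ that contain at least one of $p_1,\dots,p_k$.

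The following is our main theorem.

**Theorem 4.1.** *Let $g$ be a polyhedral L-concave function that has a maximizer, and let $w$ be admissible. The following hold in every iteration $k$ in which the algorithm does not stop.*

(a) *For $\Lambda_{k-1}\le\tau\le\Lambda_k$, the point $\pi(\tau)$ maximizes $g$ over $Q(\tau)$, and it minimizes $w^{\mathrm T}p$ among these maximizers.*

(b) *We have $\sigma_k\ge\sigma_{k+1}$. If equality holds, then*

$$
w(X_k\setminus X_{k+1})\le0\le w(X_{k+1}\setminus X_k)\quad\text{and}\quad w(X_k)<w(X_{k+1}).
$$

(c) *We have $\mathcal F_k\subsetneq\mathcal F_{k+1}$. In particular, if $g$ is finite-valued, then $p_{k+1}$ lies in a cell that contains none of $p_1,\dots,p_k$.*

We prove the theorem in Section 4.3. The new monotonicity is (c). Part (a) is a continuous and weighted form of a property known for unit steps on the integer lattice (see [6, 7]). The proof of (b) adapts that of [3, Lemma 4.14].

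The first consequence is the iteration bound. Put

$$
\kappa(n,\nu)=\sum_{j=0}^{\nu}\binom nj\binom{n-j}{j}.
$$

Then $\kappa(n,0)=1$ and $\kappa(n,1)=n^2-n+1$. For $\nu\ge1$, we have $\kappa(n,\nu)\le\bigl(\sum_{j\le\nu}\binom nj\bigr)^2\le(en/\nu)^{2\nu}$.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, the algorithm terminates in at most*

$$
\min\{\kappa(n,\nu),\,2^n\}\cdot N
$$

*iterations, the last one included. If $g$ is finite-valued, it terminates in at most $N$ iterations.*

*Proof.* Some cell contains $p_1$, so $\mathcal F_1\neq\emptyset$. If iteration $k$ is reached, then (c) gives $k\le|\mathcal F_k|\le\kappa(n,\nu)N$.

For the other bound, write $\sigma_k=a_{i_k}^{\mathrm T}\chi_{X_k}$. By (b), the pairs $(\sigma_k,-w(X_k))$ decrease strictly in the lexicographic order. Hence the pairs $(i_k,X_k)$ are distinct, and there are at most $2^nN$ of them. □

From now on, $m$ denotes the number of iterations, and $\Lambda=\Lambda_{m-1}$ is the total step length. The second consequence is that the remaining conclusions of Theorem 3.1 hold for every admissible weight.

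**Theorem 4.3.** *Under the assumptions of Theorem 4.1, the output $\hat p=p_m$ satisfies*

$$
\Lambda=\|\hat p-p^\circ\|_\infty=\min\{\|p-p^\circ\|_\infty\mid p\in\arg\max g,\ p\ge p^\circ\},\tag{4.1}
$$

*and (3.1)–(3.3) hold with this $\hat p$ for all $k<m$. If $w=\mathbf 1$, then $\hat p$ is the smallest maximizer with $\hat p\ge p^\circ$, and (3.4) holds as well.*

*Proof.* We may assume $m\ge2$. The function $g(\pi(\tau))$ is strictly increasing. By (a), the box $Q(\tau)$ therefore contains no maximizer of $g$ when $\tau<\Lambda$. Since $\hat p\in Q(\Lambda)$, this proves (4.1). In particular, some element belongs to all of $X_1,\dots,X_{m-1}$. Some element belongs to none of them, since otherwise the maximizer $\hat p-\varepsilon\mathbf 1$ would lie in $Q(\Lambda-\varepsilon)$ for small $\varepsilon>0$.

From $d_k=\sum_{j=k}^{m-1}\lambda_j\chi_{X_j}\ge\mathbf 0$ we now obtain

$$
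A_k=A_{k+1}\cap X_k,\qquad B_k=B_{k+1}\setminus X_k,
$$

$$
\alpha_k-\lambda_k=\min_{v\in X_k}d_{k+1}(v),\qquad
\beta_k-\lambda_k=\max_{v\in V}d_{k+1}(v)-\max_{v\in V\setminus X_k}d_{k+1}(v).
$$

Both differences are nonnegative. The first vanishes exactly when $X_k$ meets $B_{k+1}$, and the second exactly when $A_{k+1}\not\subseteq X_k$. This proves (3.1)–(3.3).

Let $w=\mathbf 1$. For any maximizer $p\ge p^\circ$, the vector $p\wedge\hat p$ is a maximizer in $Q(\Lambda)$. By (a), it equals $\hat p$. Finally, (b) gives (3.4). □

Thus Theorem 4.1 implies Theorem 3.1.

**Remark 4.4.** The dual objective functions of the minimum cost flow and submodular flow problems in [3, Section 3] are finite-valued, so the bound $N$ applies to them. Admissibility cannot be omitted. The vector $w=\mathbf 0$ permits arbitrary tie-breaking, which can fail to terminate on a finite-valued function [3, Section 6.3]. □

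### 4.3 Proof

Order $\mathbb R^2$ lexicographically. This order is compatible with addition and with multiplication by positive numbers. For $p\in\operatorname{dom}g$, put

$$
G(p)=(g(p),\,-w^{\mathrm T}p).
$$

For $p,q\in\operatorname{dom}g$ and $\lambda\ge0$, we have

$$
G(p)+G(q)\le G(p\vee(q-\lambda\mathbf 1))+G((p+\lambda\mathbf 1)\wedge q).\tag{4.2}
$$

Indeed, the first components satisfy the inequality by (LF1) and (LF2). The second components agree, because the two vectors on the right sum to $p+q$.

**[Proof of (a)]** We must show that $\pi(\tau)$ maximizes $G$ over $Q(\tau)\cap\operatorname{dom}g$. This is trivial for $\tau=0$. Assume it for $\tau=\Lambda_{k-1}$, and take $0<\lambda\le\lambda_k$ and $q\in Q(\Lambda_{k-1}+\lambda)\cap\operatorname{dom}g$. Put

$$
q'=p_k\vee q,\qquad q''=(p_k+\lambda\mathbf 1)\wedge q'.
$$

The vectors $p_k\wedge q$ and $p_k\vee(q'-\lambda\mathbf 1)$ lie in $Q(\Lambda_{k-1})$, so their $G$-values are at most $G(p_k)$. Apply (4.2) to $(p_k,q)$ with shift $0$, and to $(p_k,q')$ with shift $\lambda$. This gives $G(q)\le G(q')\le G(q'')$.

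Since $\mathbf 0\le q''-p_k\le\lambda\mathbf 1$, we can write $q''-p_k=\sum_j\theta_j\chi_{Z_j}$ with nested, possibly empty, sets $Z_j$ and positive numbers $\theta_j$ summing to $\lambda$. By Lemma 2.2 (iii) and the choice of $X_k$,

$$
\begin{aligned}
G(q'')-G(p_k)&\le\sum_j\theta_j\bigl(g'(p_k;\chi_{Z_j}),\,-w(Z_j)\bigr)\\
&\le\lambda\,(\sigma_k,\,-w(X_k))=G(p_k+\lambda\chi_{X_k})-G(p_k).
\end{aligned}
$$

Hence $G(q)\le G(\pi(\Lambda_{k-1}+\lambda))$, which completes the induction.

**[Proof of (b)]** Since $\sigma_k>0$, we may assume $\sigma_{k+1}>0$. Write $X=X_k$ and $Y=X_{k+1}$, and let $0<\varepsilon<\min\{\lambda_k,\lambda_{k+1}\}$. The value of $g$ at

$$
p_{k+1}+\varepsilon\chi_Y=p_k+\varepsilon\chi_{X\cap Y}+(\lambda_k-\varepsilon)\chi_X+\varepsilon\chi_{X\cup Y}
$$

is $g(p_k)+\lambda_k\sigma_k+\varepsilon\sigma_{k+1}$. Lemma 2.2 (iii) therefore gives

$$
\sigma_k+\sigma_{k+1}\le g'(p_k;\chi_{X\cap Y})+g'(p_k;\chi_{X\cup Y})\le2\sigma_k .
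$$

Suppose that $\sigma_{k+1}=\sigma_k$. Then $X\cap Y$ and $X\cup Y$ are steepest ascent directions at $p_k$, so their weights are at least $w(X)$. That is, $w(X\setminus Y)\le0\le w(Y\setminus X)$. The definition of $\lambda_k$ implies $X\ne Y$. By admissibility, one of the two inequalities is strict, and hence $w(X)<w(Y)$.

To prepare for (c), fix $k$ and put $q=p_{k+1}$. For $j=1,\dots,k$, define

$$
I_j=X_j\cap\dots\cap X_k,\qquad U_j=X_j\cup\dots\cup X_k .
$$

Both are level sets of $q-p_j=\sum_{l=j}^k\lambda_l\chi_{X_l}$. Although the sets $X_j$ need not be nested, the sets just defined form a single chain:

$$
I_1\subseteq\dots\subseteq I_k=X_k=U_k\subseteq\dots\subseteq U_1.\tag{4.3}
$$

We shall use this chain to select one member of $\mathcal F$ that avoids all earlier iterates. The next lemma identifies directions in which no cell can extend to both sides of $q$.

**Lemma 4.5.** *Let $q=p_{k+1}\in C_i$, and let $L$ be the linear subspace $K_i(q)\cap(-K_i(q))$. Then:*

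(i) *$\chi_{X_k}\notin L$;*

(ii) *$\chi_Z\notin L$ for every nonempty $Z\subseteq U_1\setminus I_1$.*

*Proof.* If $\chi_{X_k}\in L$, then $g$ is affine on a segment with endpoints $q\pm\varepsilon\chi_{X_k}$, where $\varepsilon>0$. This segment overlaps the one from $p_k$ to $q$, so the slope $\sigma_k$ persists beyond $q$. This contradicts the definition of $\lambda_k$.

Every $v\in U_1\setminus I_1$ satisfies $p^\circ(v)<q(v)<p^\circ(v)+\Lambda_k$. Suppose that $Z\subseteq U_1\setminus I_1$ and $\chi_Z\in L$. For small $\varepsilon>0$, both points $q\pm\varepsilon\chi_Z$ lie in $C_i\cap Q(\Lambda_k)$. Their $G$-values have average $G(q)$, and by (a) neither exceeds $G(q)$. Both values therefore equal $G(q)$. Hence $w(Z)=0$, and $Z=\emptyset$. □

**[Proof of (c)]** Let $\mathcal C$ be the family of sets in (4.3), and let $E_q$ be the set of edges tight at $q$. We say that an edge $(u,v)$ *leaves* $Z$ if $u\in Z$ and $v\notin Z$. Let $\mathcal C_0$ consist of the members of $\mathcal C$ that no edge of $E_q$ leaves. Choose an inclusion-minimal set $R\subseteq E_q$ such that every member of $\mathcal C\setminus\mathcal C_0$ is left by an edge of $R$. For finite-valued $g$, we simply have $\mathcal C_0=\mathcal C$ and $R=\emptyset$.

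*Claim:* $R$ is a union of at most $\nu$ vertex-disjoint directed paths, each with at least one edge.

[Proof of Claim] For $v\in V$, put $\mathcal C(v)=\{Z\in\mathcal C\mid v\in Z\}$. Since $\mathcal C$ is a chain, these families are totally ordered by inclusion. An edge $(u,v)$ leaves exactly the members of $\mathcal C(u)\setminus\mathcal C(v)$. If two edges of $R$ had a common tail or a common head, the families that they leave would be nested. One of the two edges could then be deleted, contrary to minimality.

Minimality also shows that every $(u,v)\in R$ leaves some member of $\mathcal C$, so that $\mathcal C(v)\subsetneq\mathcal C(u)$. Hence $R$ has no directed cycle, and it consists of vertex-disjoint directed paths. Taking one edge from each path gives a matching, so there are at most $\nu$ paths. [End of Claim]

Let $S$ and $T$ be the sets of first and last vertices of these paths. They are disjoint, and $|S|=|T|\le\nu$. Every $p\in\operatorname{dom}g$ satisfies

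$$
p(S)-p(T)=\sum_{(u,v)\in R}(p(u)-p(v))\le\sum_{(u,v)\in R}\mu(u,v),
$$

with equality for $p=q$. Consequently, for every $i$,

$$
F(i,S,T)=\{p\in C_i\mid\text{all edges of }R\text{ are tight at }p\}.\tag{4.4}
$$

We next choose the cell. The vector $d=\sum_{Z\in\mathcal C_0}\chi_Z$ satisfies $d(u)\le d(v)$ for all $(u,v)\in E_q$. Hence $q+\varepsilon d\in\operatorname{dom}g$ for small $\varepsilon>0$. By Lemma 2.2 (i), there is an index $i$ with $q\in C_i$ and $d\in K_i(q)$. Each member of the chain $\mathcal C_0$ is a level set of $d$, so Lemma 2.2 (ii) gives

$$
\chi_Z\in K_i(q)\qquad(Z\in\mathcal C_0).\tag{4.5}
$$

The set $F=F(i,S,T)$ contains $q$. Suppose that it also contains $p_j$ for some $j\le k$. By (4.4), the vector $q-p_j$ takes equal values at the two ends of each edge of $R$. No edge of $R$ can then leave its level sets $I_j$ and $U_j$. Thus $I_j,U_j\in\mathcal C_0$, and (4.5) gives $\chi_{I_j},\chi_{U_j}\in K_i(q)$.

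On the other hand, $p_j\in C_i$ implies $-(q-p_j)\in K_i(q)$. By Lemma 2.2 (ii), we also have $-\chi_{I_j},-\chi_{U_j}\in K_i(q)$. The subspace $L$ of Lemma 4.5 therefore contains $\chi_{I_j}$, $\chi_{U_j}$, and their difference $\chi_{U_j\setminus I_j}$.

Since $U_j\setminus I_j\subseteq U_1\setminus I_1$, Lemma 4.5 (ii) forces $I_j=U_j$. By (4.3), both sets equal $X_k$. Hence $\chi_{X_k}\in L$, contrary to Lemma 4.5 (i).

We conclude that $F\in\mathcal F_{k+1}\setminus\mathcal F_k$, and Theorem 4.1 is proved. □

### 4.4 Bound for Integral Functions

The function $g$ is *integral* if, for every $x\in\mathbb R^V$, the set of maximizers of $g(p)-x^{\mathrm T}p$ is empty or an integral polyhedron. If $g$ and $p^\circ$ are both integral, then all step lengths are integers and $m-1\le\Lambda$ [3, proof of Theorem 6.3]. For rational $p^\circ$, rescaling gives a bound that grows with the denominators. Lemma 4.5 gives a bound for all real initial vectors.

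**Theorem 4.6.** *Under the assumptions of Theorem 4.1, suppose that $g$ is integral. For every $p^\circ\in\operatorname{dom}g$,*

$$
m-1\le\Bigl\lfloor\frac{n^2}{4}\Bigr\rfloor\Lambda+\binom n2,
$$

*where $\Lambda$ is the distance in (4.1).*

*Proof.* Fix $k<m$ and a cell $C_i$ containing $q=p_{k+1}$. Partition $V$ into classes according to the fractional part of $q(v)$. Describe $C_i$ by difference constraints with integer right-hand sides, as in Proposition 2.1. Each constraint that is tight at $q$ involves two elements of one class. Hence $\chi_Z\in L$ for every class $Z$.

By Lemma 4.5 (i), the set $X_k$ is not a union of classes, so some class $Z$ meets both $X_k$ and $V\setminus X_k$. By Lemma 4.5 (ii), this class contains an element $u\in I_1$ or an element $v\notin U_1$. In the first case choose $v\in Z\setminus X_k$, and in the second choose $u\in Z\cap X_k$. In either case,

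- $u\in X_k$, $v\notin X_k$, and $q(u)-q(v)$ is an integer;
- there is no $j\le k$ with $v\in X_j$ and $u\notin X_j$.

Charge iteration $k$ to $(u,v)$. These two properties show that $(u,v)$ and $(v,u)$ cannot both be charged during the run. So at most $\binom n2$ pairs are charged.

Put $\rho_{uv}=\sum\{\lambda_j\mid j<m,\ u\in X_j,\ v\notin X_j\}$. Until the end of the last iteration charged to $(u,v)$, the difference $p(u)-p(v)$ is nondecreasing, and its total increase is at most $\rho_{uv}$. In each charged iteration, it increases strictly and ends at an integer. Hence $(u,v)$ is charged at most $\rho_{uv}+1$ times. The theorem follows from

$$
\sum_{u\ne v}\rho_{uv}=\sum_{j<m}\lambda_j|X_j|(n-|X_j|)\le\lfloor n^2/4\rfloor\Lambda .\qquad\square
$$

## 5 Bounds for Polyhedral L$^\natural$-concave Functions

A function $g$ on $\mathbb R^V$ is *polyhedral L$^\natural$-concave* if $\tilde g(\eta,p)=g(p-\eta\mathbf 1)$ is polyhedral L-concave in its $n+1$ variables. The steepest ascent algorithm for $g$ in [3, Section 5] uses the directions $\pm\chi_X$. It is obtained by running the algorithm of Section 3 on $\tilde g$ from $(0,p^\circ)$ and mapping $(\eta,p)$ to $p-\eta\mathbf 1$. Each admissible weight in $\mathbb R^{n+1}$ defines a variant in the same way.

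**Corollary 5.1.** *Let $g$ be a polyhedral L$^\natural$-concave function that has a maximizer and equals the minimum of $N$ affine functions on its domain. The algorithm of [3, Section 5], and each of these variants, terminates*

(i) *in at most $N$ iterations if $g$ is finite-valued;*

(ii) *in at most $(n^2+n+1)N$ iterations if $\operatorname{dom}g$ is a product of closed, possibly unbounded, intervals.*

*Proof.* The function $\tilde g$ is also the minimum of $N$ affine functions on its domain. In case (i) it is finite-valued. In case (ii) every constraint of its domain involves $\eta$, so $\nu\le1$. Apply Theorem 4.2, noting that $\kappa(n+1,1)=n^2+n+1$. □

## 6 Lower Bounds on the Number of Iterations

The results of this section hold for every admissible weight.

### 6.1 Tight Instances among Finite-Valued Functions

The first example attains the bound $N$ for all $n\ge2$ and $N\ge1$.

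**Example 6.1.** Take distinct $u,v\in V$, and let

$$
g(p)=\sum_{l=1}^{N-1}\min\{0,\,p(u)-p(v)-l\},\qquad p^\circ=\mathbf 0 .
$$

This function has $N$ affine pieces. Every update increases $p(u)-p(v)$ by exactly one, until the value $N-1$ is reached. Hence $m=N$. □

The second example also attains this bound. It shows that counting all possible slopes cannot give a bound polynomial in $n$ and $N$.

**Example 6.2.** Let $g(p)=\min_{v\in V}p(v)-x^{\mathrm T}p$, where $x$ is a positive vector with $x(V)=1$ and distinct subset sums. This function is polyhedral L-concave, with $N=n$. If $Z=\arg\min_vp(v)$ differs from $V$, then $Z$ is the only steepest ascent direction at $p$, and its slope is $1-x(Z)$. The steepest slope thus takes $2^N-2$ positive values. If the components of $p^\circ$ are distinct, each update adds one element to $Z$, and $m=N$. □

The third example shows that the coefficient $\lfloor n^2/4\rfloor$ in Theorem 4.6 is optimal.

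**Example 6.3.** Take $S\subseteq V$ with $|S|=\lfloor n/2\rfloor$ and an integer $D\ge2$. Consider the integral function

$$
g(p)=\sum_{u\in S}\ \sum_{v\in V\setminus S}\ \sum_{l=1}^{D}\min\{0,\,p(u)-p(v)-l\}.
$$

Choose $p^\circ$ so that the differences $p^\circ(u)-p^\circ(v)$, for $u\in S$ and $v\notin S$, are distinct numbers in $(0,1)$. Then $D-1<\Lambda<D$ by (4.1). For $\tau\le D-1$, the only maximizer of $g$ on $Q(\tau)$ is $p^\circ+\tau\chi_S$, so this point is $\pi(\tau)$. The function $g(\pi(\tau))$ has $\lfloor n^2/4\rfloor(D-1)$ breakpoints in $(0,D-1)$. Hence $m-1\ge\lfloor n^2/4\rfloor(\Lambda-1)$. □

### 6.2 A Bad Instance with Domain Constraints

We show that the factor $\kappa(n,\nu)$ in Theorem 4.2 cannot be replaced by $n^{o(\nu)}$. The construction folds a trajectory repeatedly, in the spirit of Zadeh's exponential examples for minimum cost flow algorithms [13]. Our purpose is to control $N$ and $\nu$ at the same time.

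**Theorem 6.4.** *For all positive integers $t,r,\ell$, there is a polyhedral L-concave function with a maximizer and a representation (2.1) satisfying*

$$
n=4+(4r+6)\ell,\qquad N\le8(t+1),\qquad\nu\le2\ell+2,
$$

*on which the algorithm started from $p^\circ=\mathbf 0$ takes more than $2t(2r)^\ell\ge(2r)^\ell N/8$ iterations.*

For fixed $\ell$, this is $\Omega(n^\ell N)$. For $r=2$, it is at least $2^{(n-4)/7}N/8$, so the factor $2^n$ in Theorem 4.2 cannot be replaced by $2^{o(n)}$ either.

We begin with the building block. For an integer $r\ge1$ and a real number $h>0$, put

$$
c(\alpha,\beta)=\beta+\sum_{i=0}^{r}\bigl(|\alpha-ih|+|\beta-ih|\bigr)\ \ge0 .
$$

The points $0,h,\dots,2rh$ divide $\mathbb R$ into $2r+2$ intervals. Let $f$ be the continuous function with $f(0)=0$ whose slopes on these intervals are $0,1,0,1,\dots,0,1$. Then

$$
2f(\Delta)-\Delta=\operatorname{dist}(\Delta,2h\mathbb Z)\qquad(0\le\Delta\le2rh).\tag{6.1}
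$$

The function $c^*(\Delta)=c(f(\Delta),\Delta-f(\Delta))$ is affine on each of the intervals. Define also

$$
\tilde c(\alpha,\beta)=c^*(\alpha+\beta)+|\alpha-f(\alpha+\beta)|\ \ge0 .
$$

**Lemma 6.5.** (i) *For all real $\alpha$ and $\Delta$,*

$$
c(\alpha,\Delta-\alpha)\ge c^*(\Delta)+|\alpha-f(\Delta)|,\tag{6.2}
$$

*with equality at $\alpha=f(\Delta)$. The same holds with $\tilde c$ in place of $c$.*

(ii) *The functions $-\tilde c(\xi_1-\xi_2,\,\xi_2-\xi_3)$ and $-\tilde c(\xi_2-\xi_3,\,\xi_1-\xi_2)$ of $\xi\in\mathbb R^3$ are polyhedral L-concave.*

*Proof.* (i) For $\tilde c$, the claim is immediate from the definition. For $c$, let $\iota(\alpha)$ be the number of $i\in\{0,\dots,r\}$ with $ih<\alpha$. Outside finitely many points, the derivative of $\alpha\mapsto c(\alpha,\Delta-\alpha)$ is

$$
2\iota(\alpha)-2\iota(\Delta-\alpha)-1 .
$$

Put $\alpha^*=f(\Delta)$ and $\beta^*=\Delta-f(\Delta)$. For some $i\in\{0,\dots,r\}$, one of the following holds:

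- $\beta^*=ih$ and $ih\le\alpha^*\le(i+1)h$, where the upper bound is omitted if $i=r$;
- $\alpha^*=ih$ and $(i-1)h\le\beta^*\le ih$, where the lower bound is omitted if $i=0$.

In both cases, $\iota(\alpha)>\iota(\Delta-\alpha)$ for $\alpha>\alpha^*$, and $\iota(\alpha)\le\iota(\Delta-\alpha)$ for $\alpha<\alpha^*$. The derivative is thus at least $1$ to the right of $\alpha^*$ and at most $-1$ to its left. This proves (6.2).

(ii) By (i) and the triangle inequality,

$$
-\tilde c(\xi_1-\xi_2,\,\xi_2-\xi_3)=\max_{\eta\in\mathbb R}\bigl\{-c(\xi_1-\eta,\,\eta-\xi_3)-|\xi_2-\eta|\bigr\}.
$$

The expression in braces is a sum of concave functions of differences, so it is polyhedral L-concave in $(\xi,\eta)$. Maximizing over $\eta$ preserves polyhedral concavity, (LF1), and (LF2). The second function is obtained from the first by replacing $(\xi_1,\xi_2,\xi_3)$ with $(-\xi_3,-\xi_2,-\xi_1)$, which also preserves these properties. □

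*Proof of Theorem 6.4.* **[Construction]** Put $r_1=t$ and $r_2=\dots=r_{\ell+1}=r$. Put $h_0=1$ and $h_j=h_{j-1}/(2r_j)$. Let $f_j$ be the function $f$ with parameters $(r_j,h_j)$. With the same parameters, let $c_j$ be $\tilde c$ for $j=1$ and $c$ for $j\ge2$.

Introduce *main elements* $y_j,z_j$ for $j=0,\dots,\ell+1$. For $j\ge1$, define

$$
\begin{aligned}
H_j(p)={}&c_j\bigl(p(y_j)-p(z_{j-1}),\ p(y_{j-1})-p(y_j)\bigr)\\
&+c_j\bigl(p(y_{j-1})-p(z_j),\ p(z_j)-p(z_{j-1})\bigr).
\end{aligned}
$$

Let $\Gamma\ge1$ be a common Lipschitz constant of these functions in the $\ell_1$-norm, and put $\varepsilon=1/(2\Gamma)$.

For $j\ge2$, the function $H_j$ contains $4(r+1)$ terms of the form $|p(u)-p(v)-ih_j|$. For each such term, introduce a new element $x$ and the constraints

$$
p(u)-p(x)\le ih_j,\qquad p(v)-p(x)\le0,\tag{6.3}
$$

and replace the term by $2p(x)-p(u)-p(v)+ih_j$. Denote the resulting affine function by $\bar H_j$, and put $\bar H_1=H_1$. Under (6.3), we have $\bar H_j\ge H_j\ge0$. The first inequality is an equality when every new element satisfies

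$$
p(x)=\max\{p(u)-ih_j,\ p(v)\}.\tag{6.4}
$$

On the polyhedron defined by all the constraints (6.3), let

$$
g(p)=\min\{p(y_0)-p(z_0),\,1\}-\sum_{j=1}^{\ell+1}\varepsilon^j\bar H_j(p),
$$

and let $g=-\infty$ elsewhere. This function is polyhedral L-concave by Lemma 6.5 (ii). It is bounded above by $1$, so it has a maximizer.

The number of elements is $2(\ell+2)+4\ell(r+1)=4+(4r+6)\ell$. Each constraint involves some $y_j$ or $z_j$ with $j\ge1$, so $\nu\le2\ell+2$. The formula for $g$ becomes affine once we fix which of $2t+2$ intervals contains $p(y_0)-p(z_0)$, together with the signs inside the two absolute values in $H_1$. Here we use that $1=2th_1$ is an endpoint of these intervals. Hence $N\le8(t+1)$.

**[Maximizers on boxes]** For $0\le\tau\le1$, put $\Delta_j(\tau)=\operatorname{dist}(\tau,2h_j\mathbb Z)$, so that $\Delta_0(\tau)=\tau$. Define $p^\tau$ by

$$
p^\tau(y_j)=\frac{\tau+\Delta_j(\tau)}2,\qquad p^\tau(z_j)=\frac{\tau-\Delta_j(\tau)}2,
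$$

and by (6.4) on the new elements. All components lie in $[0,\tau]$, so $p^\tau\in Q(\tau)\cap\operatorname{dom}g$.

Since $h_{j-1}=2r_jh_j$, equation (6.1) gives $\Delta_j=2f_j(\Delta_{j-1})-\Delta_{j-1}$. It follows that

$$
p^\tau(y_j)-p^\tau(z_{j-1})=p^\tau(y_{j-1})-p^\tau(z_j)=f_j(\Delta_{j-1}(\tau)).\tag{6.5}
$$

Take any $p\in Q(\tau)\cap\operatorname{dom}g$, and put

$$
\delta_j=|p(y_j)-p^\tau(y_j)|+|p(z_j)-p^\tau(z_j)| .
$$

Then $p(y_0)-p(z_0)=\tau-\delta_0$. Replacing the components of $p$ at $y_{j-1}$ and $z_{j-1}$ by those of $p^\tau$ changes $H_j$ by at most $\Gamma\delta_{j-1}$. After this replacement, Lemma 6.5 (i) and (6.5) apply to both terms of $H_j$. We obtain

$$
H_j(p)\ge H_j(p^\tau)+\delta_j-\Gamma\delta_{j-1}.
$$

Therefore

$$
g(p^\tau)-g(p)\ \ge\ \delta_0+\sum_{j=1}^{\ell+1}\varepsilon^j(\delta_j-\Gamma\delta_{j-1})\ \ge\ \frac12\sum_{j=0}^{\ell+1}\varepsilon^j\delta_j .
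$$

Thus every maximizer of $g$ on $Q(\tau)$ agrees with $p^\tau$ on the main elements.

**[Number of iterations]** We have $\Lambda\ge1$, since otherwise the output would maximize $g$ on $Q(1)$ and have a $y_0$-component less than $1$. By Theorem 4.1 (a), the point $\pi(\tau)$ agrees with $p^\tau$ on the main elements for all $\tau\in[0,1]$. The difference of its components at $y_{\ell+1}$ and $z_{\ell+1}$ is then $\Delta_{\ell+1}(\tau)$. This function has $1/h_{\ell+1}=2t(2r)^\ell$ linear pieces on $[0,1]$. Since $\pi$ is affine during each update, $m-1\ge2t(2r)^\ell$. □

For every even $\nu\ge4$, the optimal exponent of $n$ for matching number at most $\nu$ therefore lies between $\nu/2-1$ and $2\nu$. We leave its exact value open.
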